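# Contracting with a Misspecified Learner Is PSPACE-Hard with Two Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contracts for a myopic Bayesian agent with finitely many misspecified beliefs. For two actions and generic beliefs, Li and Oikonomou (2024) showed that the agent's action frequency converges to a Berk-Nash equilibrium, and that the best pair of a contract and an equilibrium can be found in polynomial time. We show that, unless P = PSPACE, the second result does not extend to the equilibrium that the agent actually reaches. With two actions, three rewards in $[0,1]$ and generic beliefs, it is PSPACE-hard to tell whether some contract earns at least $1-\epsilon$ in the long run or no contract earns anything. The optimal equilibrium revenue is at least $1-\epsilon$ in both cases. It is also PSPACE-hard to find a contract within any polynomial factor of the optimum, or within additive error $1/2-\epsilon$. The hard instances use beliefs that are exponentially close to one another. We complement this with a convergence time bound that is polynomial in the inverse of a separation parameter for the beliefs. Given this parameter in binary, predicting the limit and optimizing over contracts of bounded bit length are therefore PSPACE-complete.

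## 1 Introduction

A principal who pays for outcomes relies on the agent's view of how effort produces them. An agent who is unsure of this relationship learns about it on the job. If every model he entertains is wrong, what he concludes depends on what he has tried, and hence on the contract. The usual way to describe his long-run behavior is the Berk-Nash equilibrium of Esponda and Pouzo (2016).

Li and Oikonomou (2024) identified two actions as the tractable case of this problem. With three actions, their learner can cycle forever. With many actions, they give a conditional quasi-polynomial lower bound for computing an approximate equilibrium. With two actions and generic beliefs, they prove two positive results. The learner's action frequency converges to an equilibrium, and the revenue-maximizing pair of a contract and an equilibrium is computable in polynomial time, given an oracle for logarithms.

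These two results concern possibly different equilibria. The algorithm lets the principal choose one, whereas the learner's prior and observations choose for her. It is natural to ask whether the algorithm can be improved to account for this. The prospects look good: the limiting dynamics are one-dimensional, and the equilibria of a given contract are easy to list.

We show that no such improvement exists unless P = PSPACE (Theorem 1 and Corollary 1). The hard environment is very simple. Work always yields reward 1 and shirking always yields reward 0. Under a small bonus there are exactly three equilibria, and only two beliefs, an optimist and a pessimist, ever fit the long-run data best. Still, it is PSPACE-hard to determine whether the learner ends up working or shirking. The principal can secure work with a large bonus, so it is equally hard to decide how much to pay.

The outcome is decided by beliefs that the learner eventually discards, and which equilibrium analysis therefore ignores. We use them to make his early choices follow the sign of a polynomial in two counters, the numbers of times he has shirked and worked. Both counters only increase, and two trajectories can merge but never cross. We nevertheless evaluate a quantified Boolean formula along one trajectory, by reading the binary digits of the work counter from the way thin strips meet the integer lattice.

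We then show that the lower bound is tight. For beliefs with separation $\gamma$, the action frequency is close to its limit after a number of rounds polynomial in $1/\gamma$ and the input length (Theorem 2). This gives a polynomial-space algorithm for contracts of bounded bit length (Theorem 3). It also shows that the hardness of prediction cannot hold for inverse-polynomial $\gamma$ unless BPP = PSPACE. Finally, prediction stays hard under exponentially rare full-support noise and, with a fourth reward, under arbitrarily small misspecification (Proposition 1).

### 1.1 Related Work

Our model is that of Li and Oikonomou (2024), whose Theorems 1 and 3 are the two positive results above. Cycles under misspecification go back to Nyarko (1991). Esponda et al. (2021) describe long-run action frequencies by a differential inclusion, and Fudenberg et al. (2021) characterize possible limit actions and their stability. We ask how hard it is to determine which of the possible limits occurs.

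Goldberg et al. (2013) show that finding the equilibria selected by the Lemke-Howson algorithm and by several homotopy methods is PSPACE-complete. In their setting, finding any equilibrium is already PPAD-hard. Andrade et al. (2023) simulate Turing machines by replicator dynamics. Hirota (2026) shows that replicator basin probabilities can be noncomputable when the smaller player has three strategies, and are computable when that player has two. Our lower bound lies on the two-action side of the analogous boundary.

Bayesian decisions are hard to compute in networks (Hązła et al., 2018) and when signals are described by circuits (Liu, 2026). In our model each decision is easy to compute from the history. Guruganesh et al. (2024) design dynamic contracts for no-regret learners, and Assos et al. (2025) prove that optimizing against multiplicative weights is NP-hard. There the optimizer acts in every round, while our principal posts one contract.

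The idea of evaluating a formula along non-crossing paths comes from the NC¹-hardness of grid graph reachability (Allender et al., 2009). Our grid is exponentially large and must be described by a polynomial number of beliefs. We also use the classical fact that finite differences of exponentials approximate polynomials.

## 2 Preliminaries

The agent either *shirks* ($a_0$) or *works* ($a_1$). Action $a$ costs $C(a)$ and generates a reward from a distribution $F_a$ on a finite set $R\subset\mathbb R$.

**Contracts.** A contract is a map $P:R\to\mathbb R_+$. The principal's expected revenue from action $a$ is $U(a,P)=\mathbf E_{r\sim F_a}[r-P(r)]$.

### 2.1 Subjective Beliefs and Misspecification

A belief $B$ assigns a full-support distribution $B_a$ on $R$ to each action. The agent has a full-support prior $\rho$ on a finite set $\mathcal B$ of beliefs. His perceived gain from working under $B$ is
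$$\Delta_B=\mathbf E_{r\sim B_{a_1}}[P(r)]-\mathbf E_{r\sim B_{a_0}}[P(r)]-C(a_1)+C(a_0).$$
Let $k_i(B)=D_{\rm KL}(F_{a_i}\|B_{a_i})$ and $k(B)=(k_0(B),k_1(B))$. For a work frequency $\alpha\in[0,1]$, let $K_B(\alpha)=(1-\alpha)k_0(B)+\alpha k_1(B)$.

**Definition 1.** For $\gamma\in(0,1]$, the beliefs are *$\gamma$-generic* if, for all distinct $B,B',B''$ and $i\in\{0,1\}$,
$$|k_i(B)-k_i(B')|\ge\gamma,\qquad \big|\det\big(k(B')-k(B),\,k(B'')-k(B)\big)\big|\ge\gamma .$$

Assumption 1 of Li and Oikonomou (2024) is equivalent to $\gamma$-genericity for some $\gamma>0$.

#### 2.1.1 Berk-Nash Equilibrium

A frequency $\alpha$ is a *Berk-Nash equilibrium* if there is a distribution over $\arg\min_B K_B(\alpha)$ under which every action played with positive frequency is optimal.

#### 2.1.2 Bayesian Learning Agent

The *learner* starts from $\mu_0=\rho$. In round $t$ he works if $\mathbf E_{B\sim\mu_{t-1}}[\Delta_B]\ge0$ and shirks otherwise. He then observes the reward and updates to $\mu_t$ by Bayes' rule. Let $\alpha_t$ be the fraction of the first $t$ rounds in which he works. The long-run revenue and its optimum are
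$$\mathrm{Rev}(P)=\mathbf E\Big[\limsup_{t\to\infty}\big((1-\alpha_t)U(a_0,P)+\alpha_tU(a_1,P)\big)\Big],\qquad \mathrm{OPT}=\sup_P\mathrm{Rev}(P).$$
All inputs are rational numbers written in binary unless stated otherwise.

## 3 Computational Hardness for a Learning Agent with Two Actions

We reduce from deciding the truth of a quantified Boolean formula
$$\Phi=\mathsf Q_nz_n\cdots\mathsf Q_1z_1\ \varphi(z_1,\dots,z_n)$$
with $\varphi$ in conjunctive normal form. This problem is PSPACE-complete (Stockmeyer and Meyer, 1973). We may assume that no clause contains a variable twice. Let $P_b$ be the contract that pays $b$ for reward 1 and nothing otherwise.

**Theorem 1.** *Given $\Phi$ and rationals $0<\beta\le h\le1$, one can compute in polynomial time a number $\gamma>0$ and a two-action instance with $\gamma$-generic beliefs and rewards $\{0,\frac12,1\}$. In it, shirking always yields 0, working always yields 1, and the following hold.*

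*(a) Under $P_\beta$, no belief is indifferent between the actions, and the Berk-Nash equilibria are exactly $0$, $\frac12$ and $1$. In particular, the optimal equilibrium revenue is at least $1-\beta$.*

*(b) If $\Phi$ is true, the learner shirks only finitely often under $P_\beta$.*

*(c) If $\Phi$ is false, the learner works only finitely often under every contract with $P(1)\le h$.*

*(d) In both cases, the learner shirks only finitely often under $P_{h+2\beta}$.*

**Corollary 1.** *Fix a rational $\epsilon\in(0,\frac12)$. For two actions, three rewards in $[0,1]$ and generic beliefs, each of the following tasks is PSPACE-hard:*

1. *deciding whether $\alpha_t\to1$ or $\alpha_t\to0$ under a given contract;*
2. *distinguishing $\mathrm{OPT}\ge1-\epsilon$ from $\mathrm{OPT}=0$;*
3. *finding a contract with $\mathrm{Rev}(P)\ge\mathrm{OPT}-\frac12+\epsilon$;*
4. *finding a contract with $\mathrm{Rev}(P)\ge2^{-\ell^{\tau}}\mathrm{OPT}$, where $\ell$ is the input length and $\tau>0$ is an absolute constant.*

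*Proof.* In the instances of Theorem 1, every contract has $\mathrm{Rev}(P)\le\max\{0,1-P(1)\}$. Moreover $\mathrm{Rev}(P)\le0$ if the learner works finitely often, and the zero contract has nonnegative revenue. Items 1 and 2 follow by taking $h=1$ and $\beta=\epsilon$.

For item 3, take $h=\frac12$ and $\beta=\epsilon/3$. If $\Phi$ is true, then $\mathrm{OPT}\ge1-\beta$, and a contract with $P(1)>h$ earns less than $\frac12$. If $\Phi$ is false, then $\mathrm{OPT}\ge\frac12-2\beta$ by (d), and a contract with $P(1)\le h$ earns at most 0. So the returned contract has $P(1)\le h$ exactly when $\Phi$ is true.

For item 4, take $\beta=2^{-|\Phi|}/6$ and $h=1-3\beta$. If $\Phi$ is true, a contract with $P(1)>h$ earns less than $3\beta\le2^{-|\Phi|}\mathrm{OPT}$. If $\Phi$ is false, then $\mathrm{OPT}\ge\beta>0$, and a contract with $P(1)\le h$ earns at most 0. The instance has length polynomial in $|\Phi|$, so the same test applies. ∎

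We prove Theorem 1 in two steps. We first encode $\Phi$ in a lattice walk, and then construct a learner who follows that walk. The proofs of Lemmas 1–4 are in Appendix A.

### 3.1 Evaluating a Formula with Two Counters

The *walk* of a polynomial $f(s,w)$ starts at $(0,0)$. From $(s,w)$ it *works*, moving to $(s,w+1)$, if $f(s,w)>0$. Otherwise it *shirks*, moving to $(s+1,w)$.

**Lemma 1.** *Given $\Phi$, one can compute in polynomial time an integer $N_0$ and an integer polynomial $f$ of polynomial degree that is odd at every integer point. The walk of $f$ reaches a point of $[0,N_0]^2$ after which it always works if $\Phi$ is true, and always shirks if $\Phi$ is false.*

At a high level, the work counter $w$ is a clock that runs through all assignments. The offset of the walk from a fixed line stores the one number needed for short-circuit evaluation of $\Phi$, namely the outermost quantifier whose value is already settled. The polynomial is positive on strips that are at most one lattice step wide. Whether the walk hits a strip or slips through it depends on the binary digits of $w$.

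### 3.2 From Walks to Beliefs

Let $d\ge1$ be the degree of $f$ and $\|f\|$ the sum of the absolute values of its coefficients. Set
$$N=\max\{2^{d+100},\|f\|,\lceil1/\beta\rceil,N_0\},\qquad\kappa=\frac1{4N},\qquad\zeta=N^{-10d},\qquad\eta=N^{-30d^2}.$$
Expand
$$f\Big(\frac{X_1-1}{\zeta},\frac{X_2-1}{\zeta}\Big)=\sum_{k=1}^m f_kX_1^{i_k}X_2^{j_k},\qquad f_k\neq0,$$
into distinct monomials, so that $m\le(d+1)^2$. Let $H=\sum_k|f_k|$. Then $H\ge|f(0,0)|\ge1$.

**Instance 1.** Shirking is free and yields reward 0. Working costs $c=\beta/(128H)$ and yields reward 1. A belief is described by a triple $(p,q,\sigma)$. It gives the rewards $(0,\frac12,1)$ the probabilities
$$(p,\ 1-p-q+\sigma,\ q-\sigma)\ \text{ after shirking},\qquad(p-\sigma,\ 1-p-q+\sigma,\ q)\ \text{ after working}.$$
There are $m+2$ beliefs, and the prior is proportional to their weights.

| Belief | $4p$ | $4q$ | $\sigma$ | Weight |
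|---|---|---|---|---|
| transient $k$ | $(1+\zeta)^{i_k}(1+\eta)^k$ | $(1+\zeta)^{j_k}(1+\eta)^{k^2}$ | $\operatorname{sign}(f_k)/8$ | $\lvert f_k\rvert$ |
| optimist | $(1+\kappa)^{-1}$ | $(1+\kappa)^2$ | $1/8$ | $1/32$ |
| pessimist | $(1+\kappa)^2$ | $(1+\kappa)^{-1}$ | $c/(h+\beta)$ | $1/32$ |

All numbers have polynomial bit length. Since $p,q\in[0.24,0.26]$ and $|\sigma|\le\frac18$, every subjective probability is at least $\frac1{10}$.

A contract affects the learner only through its *bonus* $b=P(1)-P(0)$, because $\Delta_B=\sigma b-c$. The optimist prefers to work when $b>8c$, and the pessimist when $b>h+\beta$.

After $s$ shirks and $w$ works, the posterior of a belief is proportional to its weight times $(4p)^s(4q)^w$. Define
$$\tilde f=\sum_kf_k(4p_k)^s(4q_k)^w,\qquad\tilde H=\sum_k|f_k|(4p_k)^s(4q_k)^w,$$
$$W_o=\frac{(1+\kappa)^{2w-s}}{32},\qquad W_p=\frac{(1+\kappa)^{2s-w}}{32}.$$

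**Lemma 2.** *We have $H\le N^{12d^2}$ and $1\le4p_k,4q_k\le(1+\kappa)^{1/4}$ for all $k$. At integer points of $[0,N^3]^2$, we have $|\tilde f-f|\le\frac14$ and $\tilde H\le2H$.*

Thus the transient beliefs reproduce $f$ for a long time. The next lemma shows that the optimist or the pessimist takes over before this approximation fails.

**Lemma 3.** *If $\beta\le b\le h$, the learner follows the walk of $f$ forever.*

**Lemma 4.** *The beliefs are $\gamma$-generic for $\gamma=\eta^2/8$.*

To handle smaller bonuses, we use the fact that trajectories cannot cross.

**Lemma 5.** *Let $0<b\le h$. For any true reward distributions, the learners facing bonuses $b$ and $h$ can be coupled so that the first has never worked more often than the second.*

*Proof.* Draw in advance the sequence of rewards that each action will produce. If the two learners have worked equally often after $t$ rounds, they hold the same posterior $\mu$. If the first then works, $b\,\mathbf E_\mu[\sigma]\ge c>0$. Hence $h\,\mathbf E_\mu[\sigma]\ge c$, and the second works too. If the first has worked less often, he cannot overtake in one round. ∎

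**Proof of Theorem 1.** Genericity is Lemma 4. For (a), let $\bar\kappa=\log(1+\kappa)$. The quantity $\log4-K_B(\alpha)$ equals $(3\alpha-1)\bar\kappa$ for the optimist and $(2-3\alpha)\bar\kappa$ for the pessimist. The larger of these is at least $\bar\kappa/2$, while transient beliefs attain at most $\bar\kappa/4$ by Lemma 2. So the optimist is the unique minimizer for $\alpha>\frac12$, the pessimist is the unique minimizer for $\alpha<\frac12$, and they tie at $\frac12$. Under $P_\beta$ the optimist strictly prefers working and the pessimist strictly prefers shirking. Transient beliefs have $\Delta_B=\pm\beta/8-c\ne0$. This proves (a).

Part (b) follows from Lemmas 1 and 3. A contract with $P(1)\le h$ has $b\le h$, so Lemmas 1, 3 and 5 prove (c) when $b>0$.

For the remaining cases, note that after $t$ rounds, on any path,
$$W_o+W_p\ge2\sqrt{W_oW_p}=(1+\kappa)^{t/2}/16,\qquad\tilde H\le H(1+\kappa)^{t/4}.$$
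So the posterior mass of the transient beliefs tends to zero. If $b\le0$, the optimist and the pessimist both strictly prefer shirking, which completes (c). If $b=h+2\beta$, both strictly prefer working, which proves (d). ∎

## 4 Convergence Time and a Polynomial-Space Algorithm

In this section we allow arbitrary true distributions. Our first result is a finite-time version of the convergence theorem of Li and Oikonomou (2024). Its proof is in Appendix B.

**Theorem 2.** *Consider two actions, $\gamma$-generic beliefs, and a contract with $\Delta_B\neq0$ for all $B$. Let $\Lambda\ge1$ be such that every $B_a(r)$, $\rho(B)$, $|\Delta_B|$ and $1/|\Delta_B|$ is at least $e^{-\Lambda}$. Then $\alpha_t$ converges almost surely to a Berk-Nash equilibrium $\alpha_\infty$. For each $\delta\in(0,1)$ there is $T=O(\Lambda^{14}\gamma^{-9}\delta^{-5})$, depending only on $\Lambda,\gamma,\delta$, such that*
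$$\Pr\big[\,|\alpha_t-\alpha_\infty|\le\delta\text{ for all }t\ge T\,\big]\ge1-\delta .$$

For a rational instance and contract, $\Lambda$ is polynomial in the input length. If $1/\gamma$ and $1/\delta$ are polynomial too, simulation estimates $\mathbf E[\alpha_\infty]$ in randomized polynomial time. So item 1 of Corollary 1 cannot hold with inverse-polynomial $\gamma$ unless BPP = PSPACE.

**Theorem 3.** *Suppose we are given a two-action instance, a number $\gamma$ for which its beliefs are promised to be $\gamma$-generic, an accuracy $\delta>0$, and an integer $L$ in unary. In polynomial space one can approximate $\mathbf E[\alpha_\infty]$ and $\mathrm{Rev}(P)$ within $\delta$ for every contract with $L$-bit payments, and find such a contract that is within $\delta$ of the best one.*

*Proof.* Enumerate the contracts. For each, delete the beliefs with $\Delta_B=0$, which does not change the learner's choices. If none remains, he always works. Otherwise Theorem 2 applies. Revenue is affine in $\mathbf E[\alpha_\infty]$ with coefficients of polynomial bit length, so it suffices to compute $\mathbf E[\alpha_T]$ for some $T=2^{\rm poly}$.

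The counts of action-reward pairs form a Markov chain with $2^{\rm poly}$ states up to time $T$. The action at counts $(n_{a,r})$ is determined by the sign of $\sum_B\rho(B)\Delta_B\prod_{a,r}B_a(r)^{n_{a,r}}$. Computing these signs and the $T$-th power of the transition matrix requires iterated sums and products of integers and integer matrices of total size $2^{\rm poly}$. These operations are in logspace-uniform NC (Cook, 1985), and hence take space polylogarithmic in that size (Borodin, 1977). ∎

The contracts $P_\beta$ and $P_{h+2\beta}$ have short payments, so Corollary 1 also holds for contracts with $L$-bit payments. The gap versions of both problems in Theorem 3 are therefore PSPACE-complete under its promise.

## 5 Noise and Small Misspecification

In Instance 1, rewards are deterministic and the beliefs are far from the truth. Either feature can be removed. The proof is in Appendix C.

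**Proposition 1.** *Fix a rational $\epsilon\in(0,\frac12)$, and consider two actions and generic beliefs.*

*(i) With three rewards and true distributions of full support, it is PSPACE-hard to distinguish $\mathbf E[\alpha_\infty]\ge1-\epsilon$ from $\mathbf E[\alpha_\infty]\le\epsilon$, and item 3 of Corollary 1 remains PSPACE-hard. Some true probabilities in these instances are exponentially small.*

*(ii) With four rewards, item 1 of Corollary 1 remains PSPACE-hard when $D_{\rm KL}(F_a\|B_a)\le\epsilon$ for every belief and both actions.*

## 6 Conclusions and Discussions

With two actions and generic beliefs, learning converges and the best equilibrium contract is easy to compute. We have shown that the best contract for the learner himself is PSPACE-hard to approximate. The difficulty lies in beliefs that play no part in any equilibrium.

Our reduction uses exponentially close beliefs, an exponentially small cost of work, and a reward that is rare or impossible. Theorem 2 shows that poor separation is necessary for the hardness of prediction. We do not know the complexity of the problem with only two rewards, or when all true probabilities are bounded below by a constant. Our upper bound also leaves open the complexity of optimizing over payments of unbounded bit length.

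## A Missing Proofs for Computational Hardness

### A.1 Proof of Lemma 1

We first evaluate $\Phi$ by moving a token along a line, and then simulate the token by a walk.

**The token program.** The cells are $-n-1,\dots,2n+2$, and the token starts at 0. All cells but the two ends are *inner*. The *variable of cell $j$* is $z_{j+1}$ if $0\le j<n$, and $z_1$ otherwise. Given a current assignment $z$, we use the following instructions for inner cells $j$:

- $\mathrm{down}(j)$ moves a token at $j$ to $j-1$.
- $\mathrm{up}(j,v)$, for $v\in\{0,1\}$, moves a token at $j$ to $j+1$ if the variable of cell $j$ equals $v$.
- $\mathrm{idle}$ does nothing.

Write $\mathrm{up}(j)$ for $\mathrm{up}(j,0)$ followed by $\mathrm{up}(j,1)$. The sequence $\mathrm{Up}[i,j]=\mathrm{up}(i),\dots,\mathrm{up}(j-1)$ sends a token in $[i,j]$ to $j$. The sequence $\mathrm{Down}[i,j]=\mathrm{down}(j),\dots,\mathrm{down}(i+1)$ sends a token in $[i,j]$ to $i$. Neither moves a token outside $[i,j]$.

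The routine $\mathrm{Eval}$ processes the clauses in turn. For each clause and $j=0,\dots,n-1$, it runs $\mathrm{up}(j,0)$ if $z_{j+1}$ occurs positively, $\mathrm{up}(j,1)$ if it occurs negatively, and $\mathrm{up}(j)$ if it does not occur. It ends the clause with $\mathrm{up}(n)$ and $\mathrm{Down}[0,n]$.

A token starting a clause at 0 reaches $n+1$ if the clause is false, and returns to 0 otherwise. Hence $\mathrm{Eval}$ sends a token at 0 to 0 if $\varphi(z)$ is true, and to $n+1$ if it is false. It does not move a token outside $[0,n]$.

Identify assignments with integers $z=\sum_iz_i2^{i-1}$. Let $i(z)$ be the least $i$ with $z_i=0$, or $n+1$ if there is none. For $z=0,\dots,2^n-1$ in order, we run the block $\Pi_{i(z)}$ with assignment $z$. The block $\Pi_i$ consists of $\mathrm{Eval}$ followed by

- $\mathrm{Down}[-i,0]$ and $\mathrm{Down}[0,n+i]$, if $i\le n$ and $\mathsf Q_i=\exists$;
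- $\mathrm{Up}[n+1,n+1+i]$ and $\mathrm{Up}[1-i,0]$, if $i\le n$ and $\mathsf Q_i=\forall$;
- $\mathrm{Down}[-n-1,0]$ and $\mathrm{Up}[n+1,2n+2]$, if $i=n+1$.

We pad the blocks with $\mathrm{idle}$ to a common polynomial length $2^g$.

**Correctness of the program.** For an index $k$ with $z_k=1$, consider the subformula obtained by fixing $z_n,\dots,z_{k+1}$ as in $z$ and setting the $k$-th variable to 0. Call $k$ *settled at $z$* if this subformula is true and $\mathsf Q_k=\exists$, or false and $\mathsf Q_k=\forall$.

We claim the following invariant. Before block $z$, the token is at 0 if no index is settled. Otherwise, with $k$ the largest settled index, it is at $-k$ if $\mathsf Q_k=\exists$, and at $n+1+k$ if $\mathsf Q_k=\forall$.

This holds for $z=0$. Suppose it holds for $z$, and let $i=i(z)$. For $i\le n$, indices above $i$ have the same status at $z$ and $z+1$, and indices below $i$ are not settled at $z+1$. If an index above $i$ is settled, the block does not move the token, as required.

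Otherwise, let $V$ be the truth value of the subformula obtained by fixing $z_n,\dots,z_i$ as in $z$. For $i=n+1$ this subformula is $\Phi$. We have $z_1=\dots=z_{i-1}=1$, and at an unsettled index the quantifier takes the value of its branch 1. So $V=\varphi(z)$ if no index is settled. If $k$ is the largest settled index, then $V$ is true exactly when $\mathsf Q_k=\exists$.

After $\mathrm{Eval}$, the token is therefore in $[1-i,0]$ if $V$ is true, and in $[n+1,n+i]$ if $V$ is false. For $i\le n$, the rest of the block sends it to $-i$ or $n+1+i$ when $V$ settles $i$ at $z+1$, and to 0 otherwise. This proves the invariant. The last block sends the token to $-n-1$ if $\Phi$ is true and to $2n+2$ if $\Phi$ is false.

**Phases.** Let $M=2^{g+n+2}$. We call the lattice points with a given $w$ *row $w$*. Write a row $w<M/2$ as
$$w=2^{g+1}z+2u+e,\qquad0\le u<2^g,\quad e\in\{0,1\}.$$
The two rows with given $z$ and $u$ will execute instruction number $u$ of block $z$. Note that $z_i$ is the binary digit of $w$ with value $2^{g+i}$.

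The *phase* of the row is the triple $(i(z),u,e)$. There are $J=(n+1)2^{g+1}$ phases. Among rows $w<M/2$, those of phase $(i,u,e)$ form the residue class
$$w\equiv2^{g+1}(2^{i-1}-1)+2u+e\pmod{2^{g+1+i}}.$$
A phase *lowers $j$* if its instruction is $\mathrm{down}(j)$ and $e=0$. It *raises $j$* if its instruction is $\mathrm{up}(j,v)$ and $e=1-v$.

**Gates.** Let $S=JM$ and $y=s-5Sw$. Shirking increases $y$ by 1, and working decreases it by $5S$. A *gate* has integer parameters $o$, $0\le\theta,a<M$ and $1\le l\le M$. It is the set of lattice points with
$$0\le\lambda<l,\qquad\text{where }\lambda=\theta w+a-M(y-o).$$
The gate meets row $w$ exactly when $(\theta w+a)\bmod M<l$, and we then call it *open*. An open gate has a single point in the row, at $y=o+\lfloor(\theta w+a)/M\rfloor$. This point always has $y\ge o$, and it has $y<o+M$ if $w<M$. We use two kinds of gates.

- The *phase gate* of a class $w\equiv r\pmod{2^k}$ has $\theta=M/2^k$, $a=(-r\theta)\bmod M$ and $l=1$. It is open exactly in the rows of that class.
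- The *variable gate* of $z_i$ has $\theta=M/2+M/2^{g+i+1}$, $a=0$ and $l=M/2$. Modulo $M$, the number $\theta w$ is the sum of $eM/2$ and a number in $[0,M)$ that is at least $M/2$ exactly when $z_i=1$. So the gate is open exactly when $z_i=e$.

For $r=0,\dots,6$, let *slot $r$ of cell $j$* be the range $(7j+r)S\le y<(7j+r+1)S$. A slot can hold $J$ gates, with offsets $o$ at distinct multiples of $M$. These gates stay inside the slot and are disjoint in all rows $w<M$. In each inner cell $j$ we place

- in slot 2, a phase gate for each phase that lowers $j$;
- in slot 5, a phase gate for each phase that does not raise $j$;
- in slot 6, the variable gate for the variable of cell $j$.

Define
$$f(s,w)=-(2y+14nS+1)\prod_{\text{gates}}(2\lambda+1)(2\lambda-2l+1).$$
There are polynomially many gates, so $f$ can be expanded in polynomial time. It is odd at integer points, and the factor of a gate is negative exactly on that gate.

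No gate contains a point with $y<-7nS$, so $f>0$ at all such points, in every row. At the other points of rows $w<M$, we have $f>0$ exactly on the gates.

**Simulation.** In each row, the walk moves through increasing $y$ until it meets an open gate. It then enters the next row five slots lower. Suppose it enters a row $w<M/2$ in slot 0 or 1 of an inner cell $j$, as it does initially with $j=0$. There are three cases.

1. *The phase neither lowers nor raises $j$.* The walk passes slot 2, works in slot 5, and enters the next row in slot 0 of cell $j$.
2. *The phase raises $j$, with instruction $\mathrm{up}(j,v)$.* The walk passes slots 2 and 5. If the variable of cell $j$ differs from $v=1-e$, the variable gate is open, and the walk enters the next row in slot 1 of cell $j$. Otherwise it continues into cell $j+1$. If that cell is inner, case 1 applies there. If $j+1=2n+2$, no gate lies ahead and the walk shirks forever.
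3. *The phase lowers $j$.* The walk works in slot 2 and enters the next row in slot 4 of cell $j-1$. If $j-1=-n-1$, then $y<-7nS$ and the walk works forever. Otherwise the new row belongs to the same instruction and lowers or raises no cell. The walk works in slot 5 and enters the following row in slot 0 of cell $j-1$.

Each pair of rows thus executes its instruction. The walk reaches an end cell with $w\le M/2$ and $y<7(2n+3)S$, and from then on behaves as claimed. We may take $N_0=7(2n+3)S+5SM$. ∎

### A.2 Proof of Lemma 2

The choice of $N$ gives $2^d\le N$ and $4(d+1)^8\le N$, so also $d,m^2\le N$. Expanding each monomial gives $H\le\|f\|(2/\zeta)^d\le N^{12d^2}$. Next,
$$1\le4p_k,\,4q_k\le\exp(d\zeta+m^2\eta)\le\exp(N^{-7})\le(1+\kappa)^{1/4}.$$
The middle bound also gives $\tilde H\le2H$ on $[0,N^3]^2$.

Let $\phi(x)=((1+\zeta)^x-1)/\zeta$. For integers $0\le x\le N^3$, we have $x\le\phi(x)\le x+\zeta N^6\le2N^3$. By the definition of the coefficients $f_k$,
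$$\sum_kf_k(1+\zeta)^{i_ks+j_kw}=f(\phi(s),\phi(w)).$$
On $[0,N^3]^2$, this differs from $f(s,w)$ by at most
$$\|f\|\,d\,(2N^3)^{d-1}\zeta N^6\le N^{6-7d}\le\tfrac18.$$
To obtain $\tilde f$, we multiply the $k$-th term by $(1+\eta)^{ks+k^2w}\in[1,1+4N^4\eta]$. This changes the sum by at most $8HN^4\eta\le\frac18$. ∎

### A.3 Proof of Lemma 3

Let $\chi=8c/b$ and $\chi'=\chi\,(1-b/(h+\beta))$. The learner's expected gain from working is a positive multiple of
$$A=\tilde f-\chi\tilde H+(1-\chi)W_o-\chi'W_p.$$
Since $\beta\le b\le h\le1$,
$$\frac{\beta^2}{32H}=4c\beta\le\chi'\le\chi\le\frac1{16H}.$$
We show that $A$ has the sign of $f$ at every point of the walk.

By Lemma 1, the walk works only at points with $s\le N$. At these points $W_p\le\frac1{16}$, because $(1+\kappa)^{2N}\le2$. Likewise, it shirks only at points with $w\le N$, where $W_o\le\frac1{16}$.

First consider points in $[0,N^3]^2$. If the walk works, then $f\ge1$, and Lemma 2 gives $A\ge\frac34-\frac18-\frac1{16}>0$. If it shirks, then $f\le-1$ and $A\le-\frac34+\frac1{16}<0$.

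Outside this box we use $|\tilde f|\le\tilde H\le H(1+\kappa)^{(s+w)/4}$. Since $(1+\kappa)^{4N}\ge2$ and $d\le\log_2N$, we also have
$$(1+\kappa)^{N^3}\ge2^{N^2/4}>N^{24d^2+3}\ge4096H^2/\beta^2.$$
If $\Phi$ is true, the remaining points have $s\le N$ and $w>N^3$, and
$$A\ge\frac{(1+\kappa)^{2w}}{128}-3H(1+\kappa)^w>0.$$
If $\Phi$ is false, they have $w\le N$ and $s>N^3$, and
$$A\le2H(1+\kappa)^s-\frac{\beta^2(1+\kappa)^{2s}}{2048H}<0.\qquad∎$$

### A.4 Proof of Lemma 4

Let $\bar\kappa,\bar\zeta,\bar\eta$ be the logarithms of $1+\kappa$, $1+\zeta$ and $1+\eta$. The vector $(\log4,\log4)-k(B)$ equals

- $\bar\zeta(i_k,j_k)+\bar\eta(k,k^2)$ for transient belief $k$;
- $\bar\kappa(-1,2)$ for the optimist;
- $\bar\kappa(2,-1)$ for the pessimist.

Each determinant in Definition 1 is therefore an integer combination of
$$\bar\kappa^2,\quad\bar\kappa\bar\zeta,\quad\bar\zeta^2,\quad\bar\kappa\bar\eta,\quad\bar\zeta\bar\eta,\quad\bar\eta^2,$$
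with coefficients at most $4(d+1)^8\le N$ in absolute value. Each number in this list exceeds the next by a factor of at least $N^2$. So if some coefficient is nonzero, the determinant is at least $\bar\eta^2/2\ge\eta^2/8$ in absolute value.

If the triple contains both the optimist and the pessimist, the coefficient of $\bar\kappa^2$ is $\pm3$. Otherwise the coefficient of $\bar\eta^2$ is the determinant formed from three distinct points $(k,k^2)$ of a parabola, with $k=0$ for a non-transient belief. It is therefore nonzero.

Similarly, each difference $k_i(B)-k_i(B')$ is a combination of $\bar\kappa,\bar\zeta,\bar\eta$ with integer coefficients at most $N$ in absolute value. The coefficient of $\bar\eta$ is nonzero for two transient beliefs, and that of $\bar\kappa$ is nonzero otherwise. So the difference is at least $\bar\eta/2\ge\eta^2/8$ in absolute value. ∎

## B Missing Proofs for Convergence Time

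**Proof of Theorem 2.** Set
$$\nu=\frac{\gamma}{4\Lambda},\qquad\omega=\frac{\delta\gamma}{64\Lambda^2},\qquad\xi=\frac{\gamma\omega}2,\qquad T_0=\Big\lceil\Big(\frac\Lambda\xi\Big)^4\Big\rceil,\qquad T=\Big\lceil\frac{2T_0}\omega\Big\rceil.$$
Note that $|\mathcal B|\le e^\Lambda$ and $k_i(B)\in[0,\Lambda]$. So every difference $K_B-K_{B'}$ is $2\Lambda$-Lipschitz.

**The lower envelope.** At any $\alpha$, at most two beliefs have $K_B(\alpha)<\min_{B'}K_{B'}(\alpha)+\nu$. Indeed, suppose three do, and let $x=k(B')-k(B)$ and $x'=k(B'')-k(B)$. Then
$$\det(x,x')=(K_{B'}-K_B)(\alpha)\,(x'_1-x'_0)-(K_{B''}-K_B)(\alpha)\,(x_1-x_0)$$
has absolute value less than $4\Lambda\nu=\gamma$, a contradiction.

Call $\alpha$ a *kink* if it has two minimizers. Within distance $4\omega$ of a kink, all other beliefs exceed the minimum by at least $\nu-8\Lambda\omega\ge\nu/2$. So kinks are more than $4\omega$ apart. They are also at distance at least $\gamma/(2\Lambda)>4\omega$ from 0 and 1.

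Call a belief *active* at $\alpha$ if it exceeds the minimum by less than $2\xi$. Suppose two beliefs are active. Their difference is less than $2\xi<\gamma$ in absolute value at $\alpha$, and at least $\gamma$ in absolute value at 0 and 1. So it changes sign, its slope is at least $2\gamma$ in absolute value, and it vanishes within $\omega/2$ of $\alpha$. All other beliefs exceed the minimum by at least $\nu$ at $\alpha$, so this zero is a kink with these two minimizers.

A kink is a *switch* if its minimizers prefer different actions. It is *repelling* if the minimizer on its right prefers working, and *attracting* otherwise. We have shown that at distance at least $\omega$ from all switches, all active beliefs prefer the same action.

**Concentration.** Let $Y_t(B)=\log(|\Delta_B|\,\mu_t(B))$. The learner's next action is determined by the sign of $\sum_B\operatorname{sign}(\Delta_B)e^{Y_t(B)}$. For each pair of beliefs,
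$$Y_t(B)-Y_t(B')+t\big(K_B(\alpha_t)-K_{B'}(\alpha_t)\big)$$
is a martingale. Its initial value is at most $3\Lambda$, and its increments are at most $2\Lambda$, in absolute value. Let $E_t$ be the event that all these martingales are at most $\xi t$ in absolute value. By Azuma's inequality and $\Lambda/\xi\ge128\Lambda/\delta$,
$$\Pr[E_t\text{ fails for some }t\ge T_0]\le\sum_{t\ge T_0}2e^{2\Lambda}e^{-\xi^2t/(32\Lambda^2)}\le\delta/2.$$
If $t\ge T_0$ and $E_t$ holds, the inactive beliefs together contribute at most $e^{\Lambda-\xi t}\le\gamma/8$ times the term of a minimizer. So at distance at least $\omega$ from all switches, the learner takes the action that a minimizer prefers.

**Leaving a repelling switch.** Suppose $\alpha_{T_0}$ is within $\omega$ of a repelling switch $\alpha^\circ$. Let $B^+$ and $B^-$ be its minimizers on the right and left, and let $L_t=Y_t(B^+)-Y_t(B^-)$. The difference $K_{B^+}-K_{B^-}$ is at least $\gamma$ at 0 and at most $-\gamma$ at 1. So working raises $L_t$ by at least $\gamma$ in expectation, and shirking lowers it by at least $\gamma$.

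Stop at the first $t\ge T_0$ at which $E_t$ fails or $|\alpha_t-\alpha^\circ|>\omega$. Before that time, all beliefs other than $B^\pm$ are inactive. Since $1-e^{-\gamma/4}>\gamma/8$, the learner works if $L_t\ge\gamma/4$ and shirks if $L_t\le-\gamma/4$. In both cases $\mathbf E_t|L_{t+1}|\ge|L_t|+\gamma$. If $|L_t|<\gamma/4$, then
$$\mathbf E_t|L_{t+1}|\ge\gamma-|L_t|\ge|L_t|+\gamma/2.$$
Hence the stopped process $|L_t|-\gamma(t-T_0)/2$ is a submartingale. It starts at a nonnegative value and has increments at most $2\Lambda$ in absolute value.

If it has not stopped by time $2T_0$, then $E_{2T_0}$ gives $|L_{2T_0}|\le2T_0(2\Lambda\omega+\xi)\le\gamma T_0/4$. The submartingale has then fallen by at least $\gamma T_0/4$. By Azuma's inequality, this has probability at most $e^{-\gamma^2T_0/(128\Lambda^2)}\le\delta/2$.

From time $T_0$ on, $\alpha_t$ moves by at most $\omega$ per round, so it cannot jump between the $\omega$-neighborhoods of two switches. Therefore, with probability at least $1-\delta$, all $E_t$ with $t\ge T_0$ hold, and at some time $t_0\in[T_0,2T_0]$ the frequency is farther than $\omega$ from every repelling switch. We condition on this event.

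**Approaching the limit.** Remove the repelling switches from $[0,1]$, and consider the component that contains $\alpha_{t_0}$. Attracting and repelling switches alternate. So the component has a unique *target* $\alpha^*$, an attracting switch or an endpoint of $[0,1]$, such that minimizers prefer working below it and shirking above it.

While $\alpha_t$ is farther than $\omega$ from $\alpha^*$, the learner repeats the action that moves it toward $\alpha^*$. Repeating one action from time $t_0$ to time $t$ leaves the other with frequency at most $t_0/t$. So $\alpha_t$ comes within $\omega$ of $\alpha^*$ by time $T$. It then stays within $2\omega$ of $\alpha^*$, because each step has length at most $\omega$ and points toward $\alpha^*$ whenever the distance exceeds $\omega$.

There are finitely many targets and $\delta$ is arbitrary, so $\alpha_t$ converges almost surely to a target. A target is a Berk-Nash equilibrium: it is either an endpoint whose minimizer prefers that action, or a switch where a mixture of the two minimizers is indifferent. On the event above, $|\alpha_t-\alpha_\infty|\le4\omega\le\delta$ for all $t\ge T$. ∎

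## C Missing Proofs for Noise and Small Misspecification

**Proof of Proposition 1.** (i) Take Instance 1 with $h=\frac12$ and $\beta=\delta=\epsilon/20$. In each round, with probability $\pi$, replace the reward by a uniformly random one.

All subjective log-likelihood ratios are below 3 in absolute value. So each difference $k_i(B)-k_i(B')$ changes by at most $6\pi$, and the beliefs remain $(\gamma/2)$-generic if $\pi\le\gamma/1000$. Choose one $\Lambda$ for the three contracts $P_\beta$, $P_h$ and $P_{h+2\beta}$. It does not depend on $\pi$. Let $T$ be the bound of Theorem 2 for $(\Lambda,\gamma/2,\delta)$, and set $\pi=\min\{\gamma/1000,\delta/T\}$.

Under each of the three contracts, the noisy and deterministic histories agree for $T$ rounds with probability at least $1-\delta$. Applying Theorem 2 to both shows that the noisy value of $\mathbf E[\alpha_\infty]$ is within $4\delta$ of the deterministic limit. This proves the first claim.

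Suppose $\Phi$ is false. By Lemma 5, $\mathbf E[\limsup_t\alpha_t]\le4\delta$ for every bonus $0<b\le h$. Now let $b\le0$. Under either action, the average of the optimist's and the pessimist's log-likelihoods gains at least $\bar\kappa/4-6\pi>0$ per round in expectation on each transient belief. So the transient beliefs vanish almost surely, and the learner eventually shirks. Thus every contract with $P(1)\le h$ earns at most $5\delta$, while $P_{h+2\beta}$ earns at least $\frac12-7\delta$.

If $\Phi$ is true, $P_\beta$ earns at least $1-6\delta$, while every contract with $P(1)>h$ earns at most $\frac12+\delta$. So the test in the proof of item 3 still decides $\Phi$.

(ii) Add a fourth reward that has probability $1-\epsilon/2$ after either action, under the truth and under every belief. Multiply all other probabilities and the cost by $\epsilon/2$. This multiplies every $\Delta_B$ and every $k_i(B)$ by $\epsilon/2$. The beliefs therefore remain generic, and all divergences are at most $\epsilon$ because they were below 2.

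The new reward leaves the posterior unchanged. So the learner takes the original sequence of actions, with each one repeated an almost surely finite number of times. Parts (b) and (c) of Theorem 1 then hold almost surely. ∎
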